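# Private Counting with Few Bits of Correlated Noise Achieves Exactly the Central-DP Cost of a Smaller ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated local noise lets an untrusted server estimate a sum almost as accurately as a trusted one under pure differential privacy. We ask how many bits this takes. For bounded integer data and general losses, we determine the limiting optimal cost when either the message length or the entropy of the noise is constrained. The lower bounds cover arbitrary encoders and decoders whose privacy survives collusion among the other users.

For counting under quadratic loss, each constraint acts as an exact deduction from $\varepsilon$. With $n$ users and $c\ln n$ possible messages per user, the optimal cost tends to the central cost at level $\varepsilon-2/c$. With as much entropy per user as one sample of $a$-DP geometric noise, it tends to the central cost at level $\varepsilon-a$.

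## I. Introduction

Each of $n$ users holds a private value $x_i\in\mathcal X=\{0,1,\dots,\Delta\}$, and an honest-but-curious server wants to estimate $\sum_i x_i$. Independent local noise gives a mean squared error of order $n$, whereas a trusted server achieves a constant. Pathegama, Avasarala, Cadambe and Ziani [1] showed that correlating the local noise removes this gap, up to an arbitrarily small error.

Their noise is real-valued, and its scale grows linearly with $n$. Even after rounding to integers, each user needs order $\log n$ bits to store it and as many to transmit the result. We study what can be done with fewer bits. We use integer data so that the price of privacy is not mixed with the price of quantization.

A short message need not be additive, so we use a general model. A *scheme* consists of a countable alphabet $\mathcal Y$, random *keys* $K_i:\mathcal X\to\mathcal Y$, and a decoder $\psi:\mathcal Y^n\to\mathbb R$. The keys are drawn offline from an arbitrary joint law, independently of the data, and they include any private coins. User $i$ sends $Y_i=K_i(x_i)$. Write $K_{\sim i}$ for the keys of the other users.

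**Definition 1.** A scheme is $\varepsilon$-DP if, for all $i$, all $x,x'\in\mathcal X$ and all values $s,k$,
$$\Pr(K_i(x)=s,\;K_{\sim i}=k)\le e^\varepsilon\Pr(K_i(x')=s,\;K_{\sim i}=k).\tag{1}$$

Thus a user stays protected even if all other users hand their data and keys to the server. This is the guarantee in Eq. (3) of [1]. For additive keys $K_i(x)=x+Z_i$, it is equivalent to $\varepsilon$-DP of the message vector, and it is preserved when each user then quantizes her message.

For a loss $L$, the *cost*, *alphabet size* and *rate* of a scheme are
$$D=\max_{x\in\mathcal X^n}\mathbb E\,L\Big(\psi(Y)-\sum_i x_i\Big),\qquad q=|\mathcal Y|,\qquad R=\frac1nH(K_1,\dots,K_n).$$

*What is the least cost that correlated noise can achieve with a given alphabet size, or with a given rate?*

We answer both questions as $n\to\infty$. For counting ($\Delta=1$) under quadratic loss, the central cost is reached if and only if messages have $\log_2\log_2 n+\omega(1)$ bits. A constant rate already gives a bounded cost. At $\varepsilon=1$, one byte of entropy per user brings the limiting cost within 5% of the central one.

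Our approach is to reduce an arbitrary scheme to two laws on $\mathbb Z$, one for the noise of a single user and one for the error in the sum. The main step shows that an accurate scheme with few bits is nearly additive for a typical user, once her messages are suitably labeled by integers.

### A. Related work

The central optima are the geometric and staircase mechanisms [2], [3]. The closest work is [1], whose Gaussian counterpart includes [4]. Neither limits the number of bits.

Masking schemes [5], [6] can reach central accuracy, but their modulus must exceed the range of the sum, so messages have at least $\log_2 n$ bits. The tradeoffs between communication and randomness in [7] concern exact sums with bounded information leakage. The one-bit schemes in [8], [9] correlate users in pairs and keep an error of order $n$. In the shuffle model, where users share no keys, pure-DP counting with bounded error needs $\Omega(\sqrt{\log n})$ bits per user [10]. Randomness in the central model is studied in [11]. We know of no earlier exact tradeoff for correlated local noise.

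Dividing the privacy budget between aggregate noise and masking noise is an idea used in [1] and [12]. Our construction also uses the classical fact that conditioning on a sum barely affects any one summand [13]. The chain-rule step in our lower bound follows correlation rounding [14].

## II. Preliminaries

### A. Notation

Entropy is measured in nats. A *law* is a probability mass function on $\mathbb Z$, and $\|\cdot\|$ is the $\ell_1$ norm. The translate of a law $f$ by $j$ is $\tau^jf(w)=f(w-j)$. For $\alpha,\beta>0$, the two-sided geometric law is
$$g_{\alpha,\beta}(z)\propto\min\{e^{-\alpha z},e^{\beta z}\}.$$
The parameters $\varepsilon>0$ and $\Delta\ge1$ are fixed throughout.

### B. Differential privacy

A change of $t$ in one datum shifts both that user's noisy value and the noisy sum by $t$. This suggests the following condition.

**Definition 2.** A pair of laws $(\pi,f)$ is *compatible* if
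$$\pi(z)f(w)\le e^\varepsilon\,\pi(z+t)f(w+t)\qquad\text{for all integers } z,w \text{ and } |t|\le\Delta.\tag{2}$$

Compatible laws are positive everywhere. For $\pi=g_{\alpha,\beta}$, condition (2) is equivalent to
$$f(w)\le e^{\varepsilon-\alpha t}f(w+t),\qquad f(w)\le e^{\varepsilon-\beta t}f(w-t),\qquad 1\le t\le\Delta.\tag{3}$$

### C. Cost function

As in [1], the loss $L\ge0$ is even, nondecreasing on $\mathbb R_+$ and of subexponential growth. We also assume that it is continuous and unbounded. This covers $|x|^p$ for every $p>0$. The cost of a law is
$$C(f)=\inf_{\theta\in\mathbb R}\sum_w f(w)L(w-\theta),$$
which is invariant under translation and reflection. The central benchmark $C^*_{\varepsilon,\Delta}$ is the infimum of $C(f)$ over laws with $f(w)\le e^\varepsilon f(w+t)$ for $|t|\le\Delta$. For $c>0$, define
$$\Gamma(c)=\inf\big\{C(f):\ f\text{ satisfies (3) for some }\alpha,\beta>0\text{ with }1/\alpha+1/\beta\le c\big\}.$$

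**Remark 1.** If $c\le2\Delta/\varepsilon$, then $\max(\alpha,\beta)\ge\varepsilon/\Delta$. No law satisfies (3) at $t=\Delta$ in that case, so $\Gamma(c)=\infty$. If $c>2\Delta/\varepsilon$, then
$$C^*_{\varepsilon-1/c,\,\Delta}\le\Gamma(c)\le C^*_{\varepsilon-2\Delta/c,\,\Delta}<\infty.$$
The first inequality holds because $\alpha,\beta\ge1/c$, and the second follows by taking $\alpha=\beta=2/c$.

The next lemma lets us evaluate our bounds when $\Delta=1$. It is proved in Appendix A.

**Lemma 1 (Geometric laws are extremal).** Let $\alpha,\beta>0$. If a law satisfies $f(w+1)\ge e^{-\alpha}f(w)$ and $f(w-1)\ge e^{-\beta}f(w)$ for all $w$, then $C(f)\ge C(g_{\alpha,\beta})$ and $H(f)\ge H(g_{\alpha,\beta})$.

## III. The main result

The theorem gives two lower bounds, followed by the constructions that match them.

**Theorem 1.** Consider a sequence of $\varepsilon$-DP schemes in which the $n$-user scheme has cost $D_n$, alphabet size $q_n$ and rate $R_n$.

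1. If $q_n\le(c+o(1))\ln n$, then $\liminf D_n\ge\Gamma(c)$.
2. For every $\lambda>0$,
$$\liminf\,(D_n+\lambda R_n)\ge\inf\{C(f)+\lambda H(\pi):(\pi,f)\text{ compatible}\}.$$

Moreover, for each $\eta>0$ the following hold for all sufficiently large $n$.

3. For fixed $c>2\Delta/\varepsilon$, some $\varepsilon$-DP scheme has $q\le c\ln n$ and $D\le\Gamma(c)+\eta$.
4. For a fixed compatible pair with $C(f)$ and $H(\pi)$ finite, some additive $\varepsilon$-DP scheme has $D\le C(f)+\eta$ and $R\le H(\pi)+\eta$.

For counting, both tradeoffs have closed forms. The variance and entropy of the $a$-DP geometric noise $g_{a,a}$ are
$$V(a)=\frac{2e^{-a}}{(1-e^{-a})^2},\qquad J(a)=\ln\coth\frac a2+\frac a{\sinh a}.$$
By Lemma 1, the central quadratic cost is $V(\varepsilon)$.

**Corollary 1.** Let $\Delta=1$ and $L(x)=x^2$, and let $n\to\infty$.

- The least cost with $q\le c\ln n$ tends to $V(\varepsilon-2/c)$ if $c>2/\varepsilon$, and to infinity otherwise.
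- The least cost with $R\le J(a)$ tends to $V(\varepsilon-a)$ if $0<a<\varepsilon$, and to infinity if $a\ge\varepsilon$.

The corollary is proved in Appendix C. Each extra message bit halves the deduction from $\varepsilon$. Since $J(a)=\ln(2e/a)+o(1)$ as $a\to0$, each extra bit of entropy asymptotically does the same.

Both lower bounds come from the following reduction.

**Lemma 2 (Reduction to one user).** Consider an $\varepsilon$-DP scheme with finite $D$ and $R$. Let $\xi>0$ and $b_0=2(\Delta+1)\ln(n\Delta+1)/(n\xi^2)$. Define $(\delta,b)$ in either of two ways:

- (a) $\delta=2q\xi$ and $b=b_0$, if $q$ is finite;
- (b) $\delta=2N\xi$ and $b=b_0+R/\ln N$, for any $N>1$.

Suppose $b<1$, and let $\lambda,M\ge0$. Then there are laws $\pi,f$ and a number $\rho\ge0$ such that
$$C(f)+\lambda H(\pi)+M\rho\le\frac{D+\lambda R+M(\Delta+1)b}{1-b}.\tag{4}$$
If $\max f>2\delta$, then also
$$\pi(z)\big(f(w)-\delta\big)\le e^\varepsilon\big[\pi(z+t)\big(f(w+t)+\delta\big)+\rho\big]\tag{5}$$
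for all $z,w$ and $|t|\le\Delta$, and in case (a) the law $\pi$ is supported on at most $q$ consecutive integers.

*Proof.* Let $X$ be uniform on $\mathcal X^n$ and independent of the keys. Put
$$Y_i=K_i(X_i),\qquad W=\sum_jX_j,\qquad W_i=W-X_i,\qquad U_i=(K_{<i},X_{<i},Y_{>i}).$$
The pair $(U_i,Y_i)$ carries the same information as $(Y,K_{<i},X_{<i})$. The chain rule therefore gives
$$\sum_iI(W;K_i,X_i\mid U_i,Y_i)=H(W\mid Y)\le\ln(n\Delta+1),\qquad\sum_iH(K_i\mid U_i)\le nR.\tag{6}$$

*Step 1: good keys.* Fix $i$ and condition on a value $u$ of $U_i$. Then $X_i$ is still uniform and independent of $(K_i,W_i)$. Let $p$ be the distribution of $K_i$, and consider only keys with $p(k)>0$. Let $G_k$ be the law of $W_i$ given $K_i=k$, and let $F_s$ be the law of $W$ given $Y_i=s$.

Call a key $k$ *good* if
$$\|\tau^xG_k-F_{k(x)}\|\le\xi\qquad\text{for every }x\in\mathcal X.\tag{7}$$
In case (b), also require $p(k)\ge1/N$. Call the other keys *bad*.

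The conditional mutual information at $u$ is the mean of the divergence $\mathrm{KL}(\tau^xG_k\,\|\,F_{k(x)})$ over $k\sim p$ and uniform $x$. By Pinsker's inequality and (6), condition (7) fails with probability at most $b_0$, on average over uniform $i$ and $u\sim U_i$. By Markov's inequality and (6), the event $p(K_i)<1/N$ has average probability at most $R/\ln N$. Bad keys therefore have average probability at most $b$.

*Step 2: integer labels.* Form a bipartite multigraph on the good keys and the symbols they use, with an edge labeled $x$ from $k$ to $k(x)$. Let $Q$ be a connected component, and let $p(Q)$ be the total probability of its keys. Choose a key $k_0\in Q$ that minimizes $C(G_k)$, and put $G=G_{k_0}$.

Take a spanning tree of $Q$. Assign integers $z(k)$ to keys and $\ell(s)$ to symbols so that $z(k_0)=0$ and
$$\ell(k(x))=z(k)+x\tag{8}$$
on every tree edge. A path has at most $2q$ edges in case (a), and at most $2N$ edges in case (b). Summing (7) along paths from $k_0$ gives
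$$\|G_k-\tau^{z(k)}G\|\le\delta,\qquad\|F_s-\tau^{\ell(s)}G\|\le\delta\qquad(k,s\in Q).\tag{9}$$

Associate three objects with $Q$:

- the law $f(w)=G(-w)$;
- the law $\pi$ of $z(K_i)$ given $K_i\in Q$;
- the number $\rho=\Pr(K_i\text{ is bad and uses a symbol of }Q)/p(Q)$.

*Step 3: choosing a component.* Give the triple $(i,u,Q)$ weight $\frac1n\Pr(U_i=u)\,p(Q)$. The total weight is at least $1-b$.

Given $(u,k,x)$, the decoder's output is fixed and $W$ has law $\tau^xG_k$. For $k\in Q$, the conditional expected loss is thus at least $C(G_k)\ge C(f)$. Hence the weighted sum of $C(f)$ is at most $D$.

Since $H(K_i\mid U_i=u)\ge\sum_Qp(Q)H(\pi)$, the weighted sum of $H(\pi)$ is at most $R$. A bad key uses symbols from at most $\Delta+1$ components, so the weighted sum of $\rho$ is at most $(\Delta+1)b$. Some triple therefore satisfies (4). Fix it, and assume $\max f>2\delta$.

*Step 4: the labels are additive.* For any edge of $Q$, (7) and (9) give
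$$\|\tau^{z(k)+x}G-\tau^{\ell(k(x))}G\|\le2\delta+\xi\le3\delta.$$
On the other hand, for $j\ne0$ we have $\|\tau^jG-G\|\ge2\max G>4\delta$. Indeed, along the progression of step $j$ through a mode, $G$ rises from zero to its maximum and falls back to zero. So (8) holds on every edge of $Q$.

Each key of $Q$ thus uses consecutive labels. By connectivity, the labels of all its symbols form an interval of at most $q$ integers. Since $z(k)=\ell(k(0))$, this proves the claim about the support of $\pi$.

*Step 5: privacy.* Fix $z$ and $|t|\le\Delta$, and choose $x,x'\in\mathcal X$ with $x-x'=t$. Let $B$ be the set of symbols of $Q$ with label $z+x$. The pair $(U_i,W_i)$ is a function of $(K_{\sim i},X_{\sim i})$. Hence (1) implies, conditionally on $u$,
$$\Pr(K_i(x)\in B,\ W_i=z-w)\le e^\varepsilon\Pr(K_i(x')\in B,\ W_i=z-w).$$

Every $k\in Q$ with $z(k)=z$ contributes to the left side. By (9), that side is at least $p(Q)\pi(z)(f(w)-\delta)$.

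A key contributing to the right side either lies in $Q$ and has $z(k)=z+t$, or is bad and uses a symbol of $Q$. The probability on the right is therefore at most $p(Q)[\pi(z+t)(f(w+t)+\delta)+\rho]$. This proves (5). ∎

*Proof of the lower bounds.* We may pass to a subsequence on which the quantity to be bounded converges to its lower limit, and we may assume that this limit is finite. In both parts, Lemma 2 will supply $(\pi_n,f_n,\rho_n)$ with $C(f_n)$ bounded and $\delta\to0$.

Translate $f_n$ so that a center $\theta_n\in[0,1]$ attains $C(f_n)$ to within $1/n$. Translating either law does not affect (5). Because $L$ tends to infinity, the laws $f_n$ are tight. Along a further subsequence, $\theta_n$ converges and $f_n$ converges pointwise to a law $f$. Fatou's lemma gives
$$C(f)\le\liminf C(f_n).$$
Also $\max f_n>2\delta$ for large $n$, so the remaining conclusions of Lemma 2 apply.

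*Part 1.* Use case (a) with $\xi=(\ln n)^{-2}$, $\lambda=0$ and $M=n/(\ln n)^6$. Then $\delta\to0$ and $b=O((\ln n)^5/n)$. From (4),
$$C(f_n)\le D_n+o(1),\qquad\rho_n=O((\ln n)^6/n).$$

Translate $\pi_n$ so that it has a mode at $0$, and hence $\pi_n(0)\ge1/q_n$. Its support lies in an open interval $(-r_n^-,r_n^+)$, where $r_n^\pm$ are positive integers with $r_n^-+r_n^+\le q_n+1$. Along a subsequence,
$$r_n^+/\ln n\to1/\alpha,\qquad r_n^-/\ln n\to1/\beta,$$
for some $\alpha,\beta\in(0,\infty]$ with $1/\alpha+1/\beta\le c$.

Fix $1\le t\le\Delta$ and put $v_n=(\ln n)^7/n$. Walk through $0,t,2t,\dots$ until $\pi_n$ first drops below $v_n$. This takes at most $\lceil r_n^+/t\rceil$ steps, and the successive ratios multiply to at most $q_nv_n<1$. Some step therefore starts at a point $z$ with $\pi_n(z)\ge v_n$ and
$$\frac{\pi_n(z+t)}{\pi_n(z)}\le(q_nv_n)^{1/\lceil r_n^+/t\rceil}\longrightarrow e^{-\alpha t}.$$

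Divide (5) by $\pi_n(z)$ and let $n\to\infty$. Since $\rho_n/v_n\to0$, we obtain $f(w)\le e^{\varepsilon-\alpha t}f(w+t)$ for every $w$. This also rules out $\alpha=\infty$, which would force $f=0$. Walking to the left gives the second inequality in (3). Thus $\Gamma(c)\le C(f)\le\lim D_n$.

*Part 2.* Use case (b) with $N=\ln n$, $\xi=n^{-1/4}$ and $M=b^{-1/2}$. Since $R_n$ is bounded, both $\delta$ and $b$ tend to zero. From (4),
$$C(f_n)+\lambda H(\pi_n)\le D_n+\lambda R_n+o(1),\qquad\rho_n\to0.$$

The laws $\pi_n$ may split into distant clusters, so we select one. Enumerate $\mathbb Z$ as $z_{n,1},z_{n,2},\dots$ in order of nonincreasing $\pi_n$-mass. The $j$th mass is at most $1/j$, so the masses after the $j$th total at most $H(\pi_n)/\ln j$ for $j\ge2$.

By a diagonal argument, we may assume that $\pi_n(z_{n,j})\to m_j$ for each $j$. The tail bound gives $\sum_jm_j=1$. We may also assume that each difference $z_{n,j}-z_{n,j'}$ is eventually constant or tends to $\pm\infty$.

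Group together the indices whose differences stay bounded. Centering $\pi_n$ at one member of a group gives a pointwise limit $\sigma$, whose nonzero values are the positive $m_j$ in that group. Summing over the groups with $\sigma\neq0$, we have $\sum_\sigma\|\sigma\|=1$ and
$$\sum_\sigma\|\sigma\|\,H(\sigma/\|\sigma\|)\le\sum_jm_j\ln\frac1{m_j}\le\liminf H(\pi_n).$$
Some $\pi=\sigma/\|\sigma\|$ therefore has $H(\pi)\le\liminf H(\pi_n)$. Taking limits in (5) shows that $(\pi,f)$ is compatible. Finally, $C(f)+\lambda H(\pi)\le\lim(D_n+\lambda R_n)$. ∎

*Proof (sketch) of achievability.* Given a compatible pair, draw the noise vector from
$$P_n(z)\propto f\Big(\sum_iz_i-m_n\Big)\prod_i\pi(z_i),\tag{10}$$
where $m_n$ centers the sum. Condition (2) makes this noise $\varepsilon$-DP. Under the product law, the distribution of the sum is almost flat on any fixed window around $m_n$. Under $P_n$, the centered sum thus has law close to $f$, while each coordinate has law close to $\pi$.

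When $\pi=g_{\alpha,\beta}$, all $n$ coordinates typically lie in a range of length about $(1/\alpha+1/\beta)\ln n$, and the messages can be clipped to it. Appendix B contains the full proof.

## IV. Conclusion

We determined the limiting cost of correlated local noise under a limit on message length or on noise entropy. Additive noise is asymptotically optimal under the entropy limit, and clipped additive noise under the length limit. For counting with quadratic loss, the optimum divides $\varepsilon$ between two geometric laws. One keeps each user's noise short, and the other keeps the sum accurate.

Our lower bounds use (1), which protects a user against collusion by all the others. For non-additive schemes, this is stronger than privacy of the message vector alone. We have not determined whether the same formulas hold under that weaker requirement. As in [1], we also assume that the correlated noise is supplied securely in an offline phase.

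## Appendix A. Proof of Lemma 1

Write $g=g_{\alpha,\beta}$. Let $\phi:\mathbb Z\to[0,\infty)$ be first nonincreasing and then nondecreasing, and let it tend to infinity in both directions. We claim that
$$\sum_wf(w)\phi(w)\ge\inf_j\sum_w\tau^jg(w)\,\phi(w).\tag{11}$$

Let $m$ be any real number not exceeding the right side. It suffices to show that the left side is at least $m$. This is clear if $\{\phi<m\}$ is empty. Otherwise that set is a finite interval $[l,r]$, and we define
$$\tilde f(w)=\min\{f(l)e^{\beta(w-l)},\ f(r)e^{\alpha(r-w)}\}.$$
The hypotheses give $f\le\tilde f$ on $[l,r]$ and $f\ge\tilde f$ elsewhere. Hence $\sum f\,(\phi-m)\ge\sum\tilde f\,(\phi-m)$.

Write $\tilde f(w)=\min\{Ae^{\beta w},Be^{-\alpha w}\}$, and choose an integer $j$ with
$$e^{(\alpha+\beta)j}\le B/A\le e^{(\alpha+\beta)(j+1)}.$$
Then $\tilde f(w)=Ae^{\beta w}$ for $w\le j$, and $\tilde f(w)=Be^{-\alpha w}$ for $w\ge j+1$. The laws $\tau^jg$ and $\tau^{j+1}g$ have this same form, with $B/A$ at the two endpoints. So $\tilde f$ is a nonnegative combination of them, and $\sum\tilde f\,(\phi-m)\ge0$. This proves (11).

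Taking $\phi(w)=L(w-\theta)$ gives $C(f)\ge C(g)$.

For the entropy, place a mode of $f$ at $0$ and sort $f(0),f(1),\dots$ as $a_0\ge a_1\ge\cdots$. Let $w$ be the rightmost original position among $a_0,\dots,a_j$. Then
$$a_{j+1}\ge f(w+1)\ge e^{-\alpha}f(w)\ge e^{-\alpha}a_j.$$
The same argument applies on the left. Sorting both sides thus preserves the hypotheses and the entropy, so we may assume that $f$ is unimodal. Now (11) with $\phi=-\ln f$, followed by Gibbs' inequality, gives $H(f)\ge H(g)$. ∎

## Appendix B. Proof of achievability in Theorem 1

We prove parts 3 and 4. Below, $A$ denotes constants that do not depend on $n$.

*Reduction to exponential tails.* Choose $0<a<\varepsilon/\Delta$, with $a>2/c$ in part 3, and put $a'=\varepsilon/\Delta-a$. The pair $(\pi_0,f_0)=(g_{a,a},g_{a',a'})$ is compatible. Given a compatible pair $(\pi,f)$ with finite cost and entropy, define for $0<s<1$
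$$\pi_s\propto\pi^{1-s}\pi_0^s,\qquad f_s\propto f^{1-s}f_0^s.$$
These laws satisfy (2) and have exponentially decaying tails.

Before normalization, they are bounded by $\pi+\pi_0$ and $f+f_0$. The function $-y\ln y$ is subadditive and is increasing near zero, and $L$ is subexponential. Dominated convergence therefore gives $H(\pi_s)\to H(\pi)$ and $\limsup C(f_s)\le C(f)$ as $s\to0$.

In part 3, we start from a nearly optimal pair with $\pi=g_{\alpha,\beta}$. Then $\pi_s$ is again two-sided geometric. By convexity of $1/x$, the reciprocals of its parameters sum to strictly less than $c$.

We may thus assume that both laws have exponential tails, and in part 3 that $1/\alpha+1/\beta<c$.

*The noise law.* Let $\mu$ and $\sigma^2$ be the mean and variance of $\pi$, and put $m_n=\lfloor n\mu\rfloor$. Draw $Z$ from (10), and let $S=\sum_iZ_i-m_n$. By (2), changing one coordinate by at most $\Delta$ changes $P_n$ by a factor of at most $e^\varepsilon$. Hence (1) holds whenever $K_i(x)$ is a fixed function of $x+Z_i$.

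Let $T_m$ be a sum of $m$ independent samples from $\pi$. Since $\pi$ has full support and finite variance, the lattice local limit theorem [15] states that
$$\sup_{j\in\mathbb Z}\left|\sigma\sqrt m\,\Pr(T_m=j)-\varphi\Big(\frac{j-m\mu}{\sigma\sqrt m}\Big)\right|\to0,$$
where $\varphi$ is the standard normal density. In particular, $\Pr(T_m=j)\le A/\sqrt m$ for all $j$. Also $\sqrt m\,\Pr(T_m=j)\to\varphi(0)/\sigma$ when $j-m\mu$ stays bounded.

By dominated convergence, the normalizing constant in (10) is $(1+o(1))\varphi(0)/(\sigma\sqrt n)$. Applying the two estimates with $m=n$ and with $m=n-1$ gives
$$\begin{aligned}\Pr(S=w)&\le Af(w),&\Pr(S=w)&\to f(w),\\ \Pr(Z_1=z)&\le A\pi(z),&\Pr(Z_1=z)&\to\pi(z).\end{aligned}\tag{12}$$

*Part 4.* User $i$ sends $x_i+Z_i$. The server outputs $\sum_iY_i-m_n-\theta$, where $\theta$ nearly attains $C(f)$. The error is $S-\theta$ for every dataset. By (12), the cost converges to $\sum_wf(w)L(w-\theta)$. By exchangeability, Gibbs' inequality and (12),
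$$R\le H(Z_1)\le\mathbb E[-\ln\pi(Z_1)]\to H(\pi).$$

*Part 3.* Choose $\gamma>0$ with $(1+\gamma)(1/\alpha+1/\beta)<c$, and put
$$r^+=\lceil(1+\gamma)\alpha^{-1}\ln n\rceil,\qquad r^-=\lceil(1+\gamma)\beta^{-1}\ln n\rceil.$$
User $i$ clips $x_i+Z_i$ to $[-r^-,r^++\Delta]$, and the decoder is unchanged. For large $n$, this uses at most $c\ln n$ symbols.

Let $d_i$ be the distance from $Z_i$ to $[-r^-,r^+]$, and let $d=\sum_id_i$. For every dataset, clipping moves the estimate by at most $d$. It remains to show that the event $d\ge1$ contributes $o(1)$ to the cost.

Choose $\nu>0$ with $2\nu<\min(\alpha,\beta)$ and $\sum_wf(w)e^{\nu|w|}<\infty$. Split the users into two halves, and write $d=d'+d''$ accordingly. On the event $d\ge1$, subexponential growth bounds the loss by
$$Ae^{\nu|S|}(e^{\nu d}-1)\le Ae^{\nu|S|}\big[(e^{2\nu d'}-1)+(e^{2\nu d''}-1)\big].$$

Let $\mathbb E_0$ denote expectation under independent samples from $\pi$. Under that law, given the first half, every value of $S$ has probability at most $A/\sqrt n$. This factor cancels the normalizing constant of (10), so
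$$\mathbb E\big[e^{\nu|S|}(e^{2\nu d'}-1)\big]\le A\Big(\sum_wf(w)e^{\nu|w|}\Big)\,\mathbb E_0\big[e^{2\nu d'}-1\big].$$
Summing the geometric tails gives $\mathbb E_0e^{2\nu d_1}=1+O(n^{-1-\gamma})$. The right side is therefore $O(n^{-\gamma})$. The same bound holds for $d''$. ∎

## Appendix C. Proof of Corollary 1

Let $(\pi,f)$ be compatible, and put
$$\alpha=\sup_z\ln\frac{\pi(z)}{\pi(z+1)},\qquad\beta=\sup_z\ln\frac{\pi(z)}{\pi(z-1)},\qquad m=\frac{\alpha+\beta}2.$$
Then $f$ satisfies (3). Since both laws are summable, $\alpha,\beta\in(0,\varepsilon)$. Lemma 1 gives
$$C(f)\ge C(g_{\varepsilon-\alpha,\varepsilon-\beta}),\qquad H(\pi)\ge H(g_{\alpha,\beta}).$$

The law $g_{\alpha,\beta}$ is that of a difference of independent geometric variables on $\{0,1,\dots\}$, with ratios $e^{-\alpha}$ and $e^{-\beta}$. Their minimum is independent of their difference, and is geometric with ratio $e^{-\alpha-\beta}$. Hence
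$$C(g_{\alpha,\beta})=\tfrac12\big(V(\alpha)+V(\beta)\big),\qquad H(g_{\alpha,\beta})=h(\alpha)+h(\beta)-h(\alpha+\beta),$$
where $h(u)=u/(e^u-1)-\ln(1-e^{-u})$.

The functions $V$, $h$ and $J$ are convex and strictly decreasing, as can be read from
$$V(u)=2\sum_{k\ge1}ke^{-ku},\qquad h'(u)=-\frac u{4\sinh^2(u/2)},\qquad J'(u)=-\frac u{\sinh u}\coth u.$$
It follows that
$$C(f)\ge V(\varepsilon-m),\qquad H(\pi)\ge2h(m)-h(2m)=J(m).\tag{13}$$
Both are equalities for the compatible pair $(g_{m,m},g_{\varepsilon-m,\varepsilon-m})$.

*Alphabet size.* The constraint $1/\alpha+1/\beta\le c$ forces $m\ge2/c$, with equality at $\alpha=\beta=2/c$. Thus $\Gamma(c)=V(\varepsilon-2/c)$ for $c>2/\varepsilon$. Parts 1 and 3 of Theorem 1, together with Remark 1, give the first claim.

*Rate.* Fix $0<a<\varepsilon$ and take $\lambda=V'(\varepsilon-a)/J'(a)>0$. The convex function $m\mapsto V(\varepsilon-m)+\lambda J(m)$ is minimized at $m=a$. By part 2 and (13), schemes with $R_n\le J(a)$ satisfy $\liminf D_n\ge V(\varepsilon-a)$.

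For the matching upper bound, apply part 4 to $(g_{m,m},g_{\varepsilon-m,\varepsilon-m})$ with $a<m<\varepsilon$. Since $J(m)<J(a)$, the rate constraint holds for large $n$. Now let $m\downarrow a$.

Finally, if $R_n\le J(\varepsilon)$, the lower bound applies for every $a<\varepsilon$. Letting $a\uparrow\varepsilon$ gives $D_n\to\infty$. ∎
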